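# Exact Tail Exponents of Data-Driven Fortet-Mourier Metrics in the Plane and Beyond, with Applications in Stochastic Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract:** Fortet-Mourier (FM) metrics govern the stability of many stochastic programs under sampling. Chen, Hu and Jiang showed that the FM distance between a distribution and its empirical distribution exceeds a fixed tolerance with exponentially small probability. We determine the exponent up to a factor $1+o(1)$, even for tolerances comparable with the mean distance, where the classical large and moderate deviation theorems do not apply. Our main case is the critical dimension two. There, above the mean, the level $\tau\sqrt{\log N/N}$ is exceeded with probability $N^{-I(\tau)+o(1)}$, where $I$ is given by an explicit variational formula. This holds at all such levels if and only if all moments are finite. The distance falls below a fraction $\theta$ of its mean with probability $\exp(-N^{1-\theta^2+o(1)})$. The upper tail formula extends to higher dimensions, and it yields the asymptotically smallest FM ambiguity ball with a prescribed confidence level.

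**Keywords:** Fortet-Mourier metric; empirical distribution; large deviations; optimal matching; distributionally robust

**MSC:** 60F10; 60B10; 90C15

## 1. Introduction

A stochastic program is usually solved after replacing its distribution $P$ on $\mathbb R^s$ by the empirical distribution $P_N$ of $N$ independent samples. The resulting error is controlled by a probability metric between $P$ and $P_N$ [1,2]. The quantiles of that metric also determine the size of ambiguity sets in distributionally robust optimization (DRO) [3].

Most of the literature concerns the Wasserstein metric and falls into two groups. The first gives moment estimates. For well-behaved densities the mean distance has order $\sqrt{\log N/N}$ if $s=2$ and $N^{-1/s}$ if $s\ge3$ [4–6]. Limiting constants for $s\ge3$ are studied in [7–9]. The planar constant was found only recently, by Armegioiu, Goldman, Grotto and Trevisan [10] on the torus and by Huang, Wang, Wu and Meng [11] on the square.

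The second group gives concentration estimates. The inequalities of [5,12–14], and those centered at the mean such as [15], are upper bounds and do not identify the exponent. Exact exponents are classical for a fixed tolerance [16], and for a vanishing tolerance that is much larger than the mean [17–19]. Neither regime includes a constant multiple of the mean. In the plane, this missing range contains all significance levels $N^{-a}$ with $a>0$.

FM metrics allow locally Lipschitz test functions and reduce to the Wasserstein metric when their order $p$ is one. Chen, Hu and Jiang [1] (Theorem 3) proved that
$$\mathbb P(\zeta_p(P,P_N)\ge\epsilon)\le\hat\alpha e^{-\hat\beta N}$$
if $\mathbb E\exp(|\xi|^b)<\infty$ for some $b>p$. The exponent $\hat\beta$ in their proof is at most of order $\epsilon^{\max\{4,s\}}$. We replace it by the true exponent. Our contributions are the following.

- In the plane we find the exact polynomial decay of the upper tail at the scale of the mean, with a necessary and sufficient moment condition. Every order $p\ge1$ is allowed, as are unbounded supports and singular parts.
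- For the Wasserstein metric and the uniform law on the square, we show that a relative excess $\theta$ has exponent asymptotic to $\pi\theta/4$ as $\theta\downarrow0$. Sub-Gaussian bounds centered at the mean give only the order $\theta^2$.
- We show that the planar lower tail has a speed that varies continuously with the level, and we compute its exponent.
- For every $s\ge2$ we obtain matching upper and lower bounds, uniformly over small tolerances above the mean, under a weaker assumption than that of [1].

Section 2 collects notation and tools, and Section 3 states the results. Section 4 gives two applications, and Section 5 lists what remains open. The longer proofs are in Appendix A.

## 2. Prerequisites

Let $s\ge2$ and $p\ge1$, let $\Xi\subseteq\mathbb R^s$ be closed, and fix $\xi_0\in\Xi$. The random vector $\xi$ has law $P$ on $\Xi$. We write $|\cdot|$ for the Euclidean norm, $\langle f,\nu\rangle=\int f\,d\nu$, and $\|\nu\|$ for the mass of a measure. Positive constants $C,c$ may change from line to line. Put $w(x)=\max\{1,|x|\}^{p-1}$.

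**Definition 1.** *Let $\mathcal G$ be the set of $g:\Xi\to\mathbb R$ with $g(\xi_0)=0$ and*
$$|g(x)-g(y)|\le\max\{w(x),w(y)\}\,|x-y|\qquad(x,y\in\Xi).$$
*The FM metric of order $p$ is $\zeta_p(P,P')=\sup_{g\in\mathcal G}\langle g,P'-P\rangle$. We set $Z_N=\zeta_p(P,P_N)$.*

Every $g\in\mathcal G$ satisfies $|g|\le C(1+|x|)^p$. By the Arzelà–Ascoli theorem, $\mathcal G$ is compact for the distance $\sup_\Xi|f-g|/(1+|x|)^{p+1}$. Its closed balls are denoted by $\mathcal G(g,\eta)$. Local Lipschitz extensions of $g$ define a gradient $\nabla g$ almost everywhere on $\Xi$. Considering density points of $\Xi$ shows that it does not depend on the extension and that $|\nabla g|\le w$.

The following assumption is in force throughout.

**Assumption 1.** *$P$ has a finite moment of some order $q>2p$, and the density $\rho$ of its absolutely continuous part is not almost everywhere zero.*

Define
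$$b(\lambda)=\begin{cases}\sqrt{\lambda\log(e+\lambda)},&s=2,\\ \lambda^{1-1/s},&s\ge3,\end{cases}\qquad a_N=\frac{b(N)}N .$$
The function $b$ is increasing and concave. We have $b(x\lambda)\le x^{1-1/s}b(\lambda)$ for $x\le1$. As $\lambda\to\infty$, we have $b(x\lambda)/b(\lambda)\to x^{1-1/s}$ and $\sqrt\lambda=o(b(\lambda))$.

Let $K=[0,1]^s$, let $U$ be its uniform law, and let $W_1,W_2$ be the Wasserstein metrics of orders one and two.

**Lemma 1** ([4–6,20,21])**.** *Let $\mu$ be a distribution on $K$ and $\mu_n$ its empirical distribution. Then $\mathbb EW_1(\mu_n,\mu)\le Ca_n$. If $\mu=U$, then also $\mathbb EW_2(\mu_n,\mu)\le Ca_n$ and $\mathbb EW_1(\mu_n,\mu)\ge ca_n$. The constants depend only on $s$.*

For a finite measure $\nu$, let $\Pi_\nu$ be a Poisson process with intensity $\nu$. For a function class $\mathcal F$, put
$$\Phi(\mathcal F,\nu)=\mathbb E\sup_{f\in\mathcal F}\langle f,\Pi_\nu-\nu\rangle .$$
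Adding a fixed function to all members of $\mathcal F$ does not change $\Phi$.

**Lemma 2.** *Let $G=\sup_{f\in\mathcal F}|f|$.*

*(i) $\Phi(\mathcal F,\nu)\le\Phi(\mathcal F,\nu+\nu')\le\Phi(\mathcal F,\nu)+\Phi(\mathcal F,\nu')$.*

*(ii) The supremum defining $\Phi(\mathcal F,\nu)$ has variance at most $\langle G^2,\nu\rangle$. For a probability measure $\mu$,*
$$\Big|n\,\mathbb E\sup_{f\in\mathcal F}\langle f,\mu_n-\mu\rangle-\Phi(\mathcal F,n\mu)\Big|\le\sqrt n\,\langle G,\mu\rangle .$$

*(iii) Suppose $\nu$ is carried by a set of diameter at most $r$, on which every $f\in\mathcal F$ is $L$-Lipschitz and $G\le Lr$. Then $\Phi(\mathcal F,\nu)\le CLr\,b(\|\nu\|)$.*

*(iv) There is a function $\omega$ with $\omega(0+)=0$ such that $\Phi(\mathcal G,\lambda\nu)\le(\omega(x)+o(1))b(\lambda)$ as $\lambda\to\infty$, uniformly over all $\nu\le P$ whose absolutely continuous part has mass at most $x$. Moreover, $\int w\rho^{1-1/s}<\infty$.*

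**Proof.** Part (i) follows from superposition and Jensen's inequality. The variance bound in (ii) is the Poisson Poincaré inequality [22], since adding a point $x$ changes the supremum by at most $G(x)$. For the second bound, couple the sample of size $n$ with one of Poisson size and use Wald's identity.

For (iii), condition on the number $n$ of points and let $\mu=\nu/\|\nu\|$. The supremum is at most $nLW_1(\mu_n,\mu)+Lr\big|n-\|\nu\|\big|$. Now use Lemma 1, the concavity of $b$, and
$$\mathbb E\big|n-\|\nu\|\big|\le\min\{\|\nu\|^{1/2},2\|\nu\|\}\le2b(\|\nu\|).$$

For (iv), split $\mathbb R^s$ into the unit ball $A_0$ and the shells $A_k=\{2^{k-1}<|x|\le2^k\}$. By (i) and (iii), the absolutely continuous part contributes at most $\omega(x)b(\lambda)$, where
$$\omega(x)=C\sum_k2^{kp}\min\{x,P(A_k)\}^{1-1/s}.$$
Since $q>2p$, this is finite and tends to zero with $x$. Hölder's inequality on each shell gives $\int w\rho^{1-1/s}\le C\omega(1)$.

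It remains to show that the singular part of $P$ contributes $o(b(\lambda))$. By the same shell bound, we may assume that it is carried by a compact null set. Cover this set by $n$ grid cubes of side $r$, where $nr^s\to0$ as $r\to0$. On each cube, subtract from $f$ one of its values and apply (iii). The total is at most $Crn^{1/s}b(\lambda)+O(\sqrt\lambda)$, with $C$ independent of $r$. □

## 3. Convergence Analyses of Data-Driven FM Metrics

A test function can gain from the sample in two ways: through its large-scale shape, or by oscillating between nearby sample points. Both draw on the same Lipschitz constraint. The following cell problem measures the gain from oscillation that remains when the large-scale slope is prescribed. Cell problems of this kind come from stochastic homogenization [23].

For a cube $Q$ and $|v|\le1$, let $\mathcal H(Q,v)$ be the set of $h:\mathbb R^s\to\mathbb R$ that vanish outside $Q$ and for which $x\mapsto v\cdot x+h(x)$ is 1-Lipschitz. Put
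$$D_\lambda(t)=\Phi(\mathcal H(K,te_1),\lambda U),\qquad\sigma_\lambda(t)=D_\lambda(t)/b(\lambda),\qquad|t|\le1 .$$

**Lemma 3.** *As $\lambda\to\infty$, $\sigma_\lambda$ converges uniformly to a continuous, even, concave function $\sigma$ with $\sigma(0)>0$ and $\sigma(1)=0$. For $s=2$, it is the concave solution of*
$$16\pi^2\sigma^2\sigma'\sigma''=t\quad(0<t<1),\qquad\sigma'(0)=0,\quad\sigma(1)=0, \tag{1}$$
*and*
$$\sigma(0)-\sigma(t)\ge\frac{t^2}{8\pi\sigma(0)},\quad\text{with asymptotic equality as }t\to0. \tag{2}$$

Up to normalization, (1) is the Legendre transform of the Monge–Ampère profile equation found in [10] (Equation (1.7), with exponent one). The value $\sigma(0)\approx0.2404$ is the constant of [11]. We need the cell problem at every slope, and Appendix A gives a direct proof.

For $g\in\mathcal G$, define
$$\mathcal S(g)=\int_\Xi w\,\rho^{1-1/s}\,\sigma\Big(\frac{|\nabla g|}{w}\Big)dx,\qquad V(g)=\operatorname{Var}g(\xi).$$
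Let $\beta=\mathcal S(0)$ and $V^*=\max_{\mathcal G}V$. Both are positive and finite, and $0\le\mathcal S\le\beta$.

**Theorem 1** (Localized moment estimate)**.** *For every $g\in\mathcal G$,*
$$\lim_{\eta\downarrow0}\limsup_{N\to\infty}\Big|\frac1{a_N}\mathbb E\max_{f\in\mathcal G(g,\eta)}\langle f,P_N-P\rangle-\mathcal S(g)\Big|=0 .$$
*Moreover, $Z_N/a_N\to\beta$ in $L^2$.*

Theorems 1–4 are proved in Appendix A. The last assertion of Theorem 1 is of the type studied in [7–11] and serves only to locate the mean. The localized statement is what determines the tails. For $\tau>\beta$, define
$$I(\tau)=\inf_{g\in\mathcal G,\ V(g)>0}\frac{(\tau-\mathcal S(g))^2}{2V(g)} .$$
Then
$$\frac{(\tau-\beta)^2}{2V^*}\le I(\tau)\le\frac{\tau^2}{2V^*}. \tag{3}$$

**Theorem 2** (Exact concentration exponent)**.** *Let $\epsilon_N\to0$ and $\liminf\epsilon_N/a_N>\beta$. Suppose that*
$$\limsup_{N\to\infty}\mathbb E\exp\big(A\epsilon_N\min\{|\xi|^p,N\epsilon_N\}\big)<\infty\quad\text{for every }A>0. \tag{4}$$
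*Then*
$$\log\mathbb P(Z_N\ge\epsilon_N)=-(1+o(1))\,Na_N^2\,I(\epsilon_N/a_N).$$

**Corollary 1.** *Suppose that $\mathbb E\exp(c|\xi|^p)<\infty$ for some $c>0$. For each $\theta\in(0,1)$ there are $N_0$ and $\epsilon_0>0$ such that*
$$e^{-(1+\theta)Na_N^2I(\epsilon/a_N)}\le\mathbb P(Z_N\ge\epsilon)\le e^{-(1-\theta)Na_N^2I(\epsilon/a_N)}$$
*whenever $N\ge N_0$ and $(1+\theta)\beta a_N\le\epsilon\le\epsilon_0$.*

**Proof.** Otherwise the bounds fail along a sequence with $N\to\infty$ and $\epsilon\to0$. Every such sequence satisfies (4), which contradicts Theorem 2. □

**Remark 1.** *For $s\ge2$, Corollary 1 implies [1] (Theorem 3), by monotonicity in $\epsilon$ and by enlarging $\hat\alpha$ to cover small $N$. It also includes the borderline case $b=p$. When $\epsilon_N/a_N\to\infty$, Theorem 2 and (3) recover the classical exponent $N\epsilon_N^2/(2V^*)$ of [17–19].*

At the scale of the mean, much heavier tails are allowed. Let $\psi(y)=\log(1+y)$ if $s=2$, and $\psi(y)=y^{(s-2)/(s-1)}$ if $s\ge3$.

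**Theorem 3** (Upper tail at the scale of the mean)**.** *The relation*
$$\lim_{N\to\infty}\frac{\log\mathbb P(Z_N\ge\tau a_N)}{Na_N^2}=-I(\tau)\quad\text{for all }\tau>\beta$$
*holds if and only if $\mathbb E\exp(A\psi(|\xi|^p))<\infty$ for all $A>0$. In particular, for $s=2$,*
$$\mathbb P(Z_N\ge\tau a_N)=N^{-I(\tau)+o(1)}\quad\text{for all }\tau>\beta$$
*if and only if $P$ has finite moments of all orders.*

The planar lower tail behaves very differently, and it needs only Assumption 1.

**Theorem 4** (Lower tail in the plane)**.** *Let $s=2$ and $0<\theta<1$. Then*
$$\mathbb P(Z_N\le\theta\beta a_N)=\exp\big(-N^{1-\theta^2+o(1)}\big).$$

Equation (1) also tells us how the upper tail begins.

**Proposition 1.** *Let $s=2$. Put $\mathcal D(g)=\int|\nabla g|^2\sqrt\rho/w\,dx$ and $\Lambda=\inf\{\mathcal D(g)/V(g):g\in\mathcal G,\ V(g)>0\}$. Then*
$$\inf_{\tau>\beta}\frac{I(\tau)}{\tau-\beta}=\lim_{\tau\downarrow\beta}\frac{I(\tau)}{\tau-\beta}=\frac{\Lambda}{4\pi\sigma(0)} .$$
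*For $P=U$ and $p=1$, this gives $I((1+\theta)\beta)\ge\pi\theta/4$, with asymptotic equality as $\theta\downarrow0$.*

**Proof.** Let $x=\tau-\beta$ and $c_0=1/(8\pi\sigma(0))$. By (2),
$$(\tau-\mathcal S(g))^2\ge(x+c_0\mathcal D(g))^2\ge4c_0x\mathcal D(g),$$
so $I(\tau)\ge2c_0\Lambda x$.

Conversely, fix $g$ with $V(g)>0$ and $d>\mathcal D(g)$, and put $t^2=x/(c_0d)$. For small $x$, (2) gives $\beta-\mathcal S(tg)\le x$. Testing with $tg$ yields $I(\tau)\le2c_0xd/V(g)$.

On the square, $\beta=\sigma(0)$, and $\Lambda=\pi^2$ is the first positive Neumann eigenvalue. □

Along one infinite uniform sample in the square, $Z_N/a_N$ converges almost surely for $p=1$ [11]. This fails if the sample is redrawn for each $N$.

**Corollary 2.** *Let $s=2$, let all moments of $P$ be finite, and let the samples for different $N$ be independent. With probability one,*
$$\liminf_{N\to\infty}\frac{Z_N}{a_N}=\beta<\tau^*:=\sup_{g\in\mathcal G}\big\{\mathcal S(g)+\sqrt{2V(g)}\big\}=\limsup_{N\to\infty}\frac{Z_N}{a_N}.$$

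**Proof.** By (2), $\mathcal S(tg)=\beta-O(t^2)$, so $\tau^*>\beta$. We have $I<1$ on $(\beta,\tau^*)$ and $I>1$ on $(\tau^*,\infty)$. Apply Theorems 1, 3 and 4 and the two Borel–Cantelli lemmas. □

## 4. Applications

In this section we assume that $\mathbb E\exp(c|\xi|^p)<\infty$ for some $c>0$.

### 4.1. Two-Stage Stochastic Linear Programming Problems

Suppose that the optimal value $\operatorname{val}(P)$ of a stochastic program satisfies
$$|\operatorname{val}(P)-\operatorname{val}(P')|\le L\zeta_p(P,P')\quad\text{whenever }\zeta_p(P,P')<\delta_0. \tag{5}$$
For two-stage linear programs with fixed recourse, (5) holds with $p=2$ under relatively complete recourse, dual feasibility and a nonempty bounded solution set [2] (Theorem 3.3).

**Corollary 3.** *Under (5), and with the notation of Corollary 1,*
$$\mathbb P\big(|\operatorname{val}(P)-\operatorname{val}(P_N)|\ge L\epsilon\big)\le e^{-(1-\theta)Na_N^2I(\epsilon/a_N)}$$
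*for $N\ge N_0$ and $(1+\theta)\beta a_N\le\epsilon\le\min\{\epsilon_0,\delta_0\}$.*

**Proof.** By (5), the event is contained in $\{Z_N\ge\epsilon\}$. □

This sharpens the optimal value estimate of [1] (Theorem 5). It holds simultaneously for all programs satisfying (5), and need not be optimal for a single one.

### 4.2. Data-Driven DRO Problems with FM Ball

The finite sample guarantees of [1,3] hold on the event that the ambiguity ball around $P_N$ contains $P$. The smallest radius achieving this with probability $1-\delta$ is
$$r_N(\delta)=\inf\{r:\mathbb P(Z_N>r)\le\delta\}.$$

**Proposition 2** (Smallest radius)**.** *If $\delta_N\le1/2$ and $L_N=\log(1/\delta_N)=o(N)$, then $r_N(\delta_N)/R_N\to1$, where*
$$R_N=\sup_{g\in\mathcal G}\Big\{a_N\mathcal S(g)+\sqrt{2V(g)L_N/N}\Big\}.$$

**Proof.** Note that $\beta a_N\le R_N\to0$. Let $\theta>0$ be small. For $\epsilon_N=(1+\theta)R_N$ and every $g$,
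$$\epsilon_N-a_N\mathcal S(g)\ge(1+\theta)\sqrt{2V(g)L_N/N}.$$
Hence $Na_N^2I(\epsilon_N/a_N)\ge(1+\theta)^2L_N$, and Theorem 2 gives $r_N(\delta_N)\le\epsilon_N$ for large $N$.

Now let $\epsilon_N=(1-\theta)R_N$, and pass to a subsequence along which $R_N/a_N$ has a limit in $[\beta,\infty]$. If the limit is $\beta$, then $\mathbb P(Z_N\ge\epsilon_N)\to1$ by Theorem 1. Otherwise Theorem 2 applies for small $\theta$. A function $g$ attaining at least $(1-\theta/2)R_N$ in the supremum shows that
$$Na_N^2I(\epsilon_N/a_N)\le\Big(\frac{1-\theta}{1-\theta/2}\Big)^2L_N .$$
In both cases $\mathbb P(Z_N\ge\epsilon_N)>\delta_N$ eventually, so $r_N(\delta_N)\ge\epsilon_N$. □

**Remark 2.** *For $s=2$ and $\delta_N=N^{-a}$, the smallest radius is asymptotic to*
$$\sup_{g\in\mathcal G}\big\{\mathcal S(g)+\sqrt{2aV(g)}\big\}\sqrt{\log N/N}.$$
*Adding a Gaussian deviation term to the mean amounts to maximizing the two summands separately.*

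## 5. Concluding Remarks

We determined the exponent of the upper tail of data-driven FM metrics (Theorems 2 and 3) and the speed of the planar lower tail (Theorem 4). In the plane, the rate function is explicit through (1).

Several questions remain open. The threshold $N_0$ comes from compactness and is not effective. We have no closed equation for $\sigma$ when $s\ge3$. Theorem 4 leaves a factor $N^{o(1)}$ in the exponent undetermined. Finally, $R_N$ depends on $P$, so it would have to be estimated or bounded before use in practice.

## Appendix A

If a cube $Q$ has side $r$ and an edge parallel to $v$, then scaling gives
$$\Phi(\mathcal H(Q,v),\lambda\mathbf 1_Q\,dx)=rD_{\lambda r^s}(|v|). \tag{A1}$$

**Lemma A1.** *Each $\sigma_\lambda$ is nonnegative, even and concave, and $\sigma_\lambda(1)=0$. For all $\lambda>0$ and $m\in\mathbb N$,*
$$|\sigma_\lambda(t)-\sigma_\lambda(t')|\le C|t-t'|^{1/2},\qquad D_{m^s\lambda}\ge m^{s-1}D_\lambda. \tag{A2}$$

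**Proof.** The constraint defining $\mathcal H(K,te_1)$ is jointly convex in $(t,h)$, which gives concavity. Reflection gives evenness. Adding admissible functions on the $m^s$ subcubes of $K$ and using (A1) gives the second inequality.

Let $0\le t\le1$ and $h\in\mathcal H(K,te_1)$. Since $\partial_1h\le1-t$ and $h$ vanishes on $\partial K$, we have $|h|\le1-t$. This settles $t=1$.

Let $t<1$, $a>0$ and $z=y-x$. Then
$$h(y)-h(x-ae_1)\le|z+ae_1|-t(z_1+a)\le(1-t)(z_1+a)+\frac{|z|^2}{2a}.$$
Integrate this against an optimal quadratic coupling of $x\sim U$ and $y\sim U_n$, and put $W=W_2(U,U_n)$. The shift by $ae_1$ changes $\int_Kh$ by at most $(1-t)a$. Therefore
$$\langle h,U_n-U\rangle\le(1-t)(W+2a)+\frac{W^2}{2a}\le3\sqrt{1-t}\,W$$
for $a=W/(2\sqrt{1-t})$. Conditioning on the Poisson count as in Lemma 2(iii) gives $\sigma_\lambda(t)\le C\sqrt{1-t}$. Finally, for $0\le t\le t'\le1$, concavity and evenness give
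$$0\le\sigma_\lambda(t)-\sigma_\lambda(t')\le\sigma_\lambda(1-t'+t).\qquad\square$$

We write $\sigma_\lambda(v)=\sigma_\lambda(|v|)$, which is concave in $v$. Let $\mathcal S_\lambda$ be defined like $\mathcal S$, with $\sigma_\lambda$ in place of $\sigma$.

**Lemma A2.** *For $g\in\mathcal G$ and $a>0$,*
$$\lim_{\eta\downarrow0}\limsup_{\lambda\to\infty}\Big[\frac{\Phi(\mathcal G(g,\eta),\lambda P)}{b(\lambda)}-\mathcal S_{a\lambda}(g)\Big]\le0. \tag{A3}$$
*For every $\eta>0$,*
$$\liminf_{\lambda\to\infty}\Big[\frac{\Phi(\mathcal G(g,\eta),\lambda P)}{b(\lambda)}-\mathcal S_\lambda(g)\Big]\ge0. \tag{A4}$$

**Proof.** *Step 1: cubes.* Fix $\kappa\in(0,1/8)$. We write $o_\kappa(1)$ for quantities that tend to zero with $\kappa$, uniformly in $\lambda$. Let $F_\lambda$ be the integrand of $\mathcal S_\lambda(g)$, extended by zero outside $\Xi$.

Almost every $x$ with $\rho(x)>0$ is a point of differentiability of $g$ and a Lebesgue point of $\rho$ and $\nabla g$. Let $\ell$ be the tangent affine function at such a point. Let $Q$ be a cube of side $r\le1$, centered at $x$, with an edge parallel to $\nabla\ell$. For all small $r$, we have $\xi_0\notin Q$ and
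$$|g-\ell|\le\kappa^2r\ \text{ on }Q\cap\Xi,\qquad|w-w(x)|\le\kappa\ \text{ on }Q,$$
$$\int_Q|\rho-\rho(x)|+\sup_\lambda\int_Q|F_\lambda-F_\lambda(x)|\le\kappa\rho(x)r^s .$$
The uniformity in $\lambda$ comes from (A2).

By Vitali's theorem, finitely many disjoint cubes $Q_i$ of this kind carry all but $\kappa$ of the mass of $\rho$. Denote their data by $x_i,r_i,\ell_i,w_i,\rho_i$, and put $v_i=\nabla\ell_i/w_i$. Since the theorem only needs arbitrarily small cubes at each point, we may require $\rho_ir_i^s=am_i^{-s}$ with $m_i\in\mathbb N$. As $w\rho^{1-1/s}$ is integrable,
$$\sum_iw_i\rho_i^{1-1/s}r_i^s\le C,\qquad\sum_iw_i\rho_i^{1-1/s}r_i^s\sigma_\lambda(v_i)=\mathcal S_\lambda(g)+o_\kappa(1). \tag{A5}$$

Let $Q_i'$ be the concentric cube of side $(1-4\kappa)r_i$, and set
$$\nu_i=\rho_i\mathbf 1_{Q_i}dx,\qquad\mu_i=\min\{\rho,\rho_i\}\mathbf 1_{Q_i'}dx,\qquad\mu=\sum_i\mu_i\le P .$$
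Then $\|\nu_i-\mu_i\|\le C\kappa\rho_ir_i^s$, and the absolutely continuous part of $P-\mu$ has mass at most $C\kappa$.

Choose a $(\kappa r_i)^{-1}$-Lipschitz function $\chi_i$ with values in $[0,1]$, equal to one on $Q_i'$ and to zero within distance $\kappa r_i$ of the complement of $Q_i$. We use the following *gluing rule*: if $f_0,f_1$ are $L$-Lipschitz on a subset of $Q_i$ and $|f_1-f_0|\le2\kappa^2r_i$ there, then $f_0+\chi_i(f_1-f_0)$ is $(L+2\kappa)$-Lipschitz on that subset.

*Step 2: upper bound.* For small $\eta$, each $f\in\mathcal G(g,\eta)$ satisfies $|f-\ell_i|\le2\kappa^2r_i$ on $Q_i\cap\Xi$ and is $(w_i+\kappa)$-Lipschitz there. Extend it to $Q_i$ with the same Lipschitz constant, and truncate it between $\ell_i\pm2\kappa^2r_i$. With $L_i=w_i+3\kappa$, the gluing rule gives
$$\chi_i(f-\ell_i)\in L_i\,\mathcal H(Q_i,\nabla\ell_i/L_i).$$
This function equals $f-\ell_i$ almost everywhere for $\mu_i$. By Lemma 2(i), (A1) and (A2),
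$$\Phi(\mathcal G(g,\eta),\lambda\mu_i)\le L_ir_iD_{a\lambda/m_i^s}\Big(\frac{|\nabla\ell_i|}{L_i}\Big)\le L_i\rho_i^{1-1/s}r_i^s\,\sigma_{a\lambda}\Big(\frac{\nabla\ell_i}{L_i}\Big)\frac{b(a\lambda)}{a^{1-1/s}} .$$
Sum over $i$ using (A2) and (A5), and bound the contribution of $P-\mu$ by Lemma 2(iv). Letting $\kappa\to0$ proves (A3).

*Step 3: slow variation.* Cover a closed set $\mathcal F\subseteq\mathcal G$ by finitely many small balls centered in $\mathcal F$. By Lemma 2(ii), the supremum over each ball has standard deviation $O(\sqrt\lambda)=o(b(\lambda))$. Hence (A3) gives
$$\Phi(\mathcal F,\lambda P)/b(\lambda)\le\sup_{g\in\mathcal F}\mathcal S_{a\lambda}(g)+o(1). \tag{A6}$$
Apply this with $\Xi=K$, $P=U$, $p=1$, $\xi_0=0$ and $\mathcal F=tx_1+\mathcal H(K,te_1)$. Jensen's inequality yields $\sigma_\lambda(t)\le\sigma_{a\lambda}(t)+o(1)$. Using also $1/a$ in place of $a$, we obtain $\sigma_{a\lambda}(t)-\sigma_\lambda(t)\to0$.

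*Step 4: lower bound.* Divide each $Q_i$ into $m^s$ equal cubes, where $m\ge\max_iw_i/\kappa^2$. Let $\mathcal H_i$ consist of the sums of one function from $\mathcal H(Q,v_i)$ for each of these cubes $Q$. Its members are bounded by $r_i/m$. Let $\mathcal F_m$ be the class of functions
$$f=\frac{g+u}{1+4\kappa},\qquad u=\sum_i\chi_i(\ell_i+w_ih_i-g),\quad h_i\in\mathcal H_i .$$

We check that $f\in\mathcal G$. On $Q_i\cap\Xi$, the gluing rule bounds the Lipschitz constant of $g+u$ by $w_i+3\kappa\le(1+4\kappa)\min_{Q_i}w$. If $x,y$ do not lie in a common $Q_i$, the location of the supports gives $|u(x)|,|u(y)|\le2\kappa|x-y|$. Thus $f\in\mathcal G$. Also $|f-g|\le C\kappa(1+|x|)^p$, so $\mathcal F_m\subseteq\mathcal G(g,\eta)$ for small $\kappa$.

On $Q_i'\cap\Xi$ we have $(1+4\kappa)f=\ell_i+w_ih_i$. By Lemma 2(i),
$$(1+4\kappa)\Phi(\mathcal F_m,\lambda P)\ge\sum_iw_i\big[\Phi(\mathcal H_i,\lambda\nu_i)-\Phi(\mathcal H_i,\lambda(\nu_i-\mu_i))\big].$$
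Using (A1), Lemma 2(iii) and (A5), we get
$$(1+4\kappa)\Phi(\mathcal F_m,\lambda P)\ge\sum_iw_ir_im^{s-1}D_{\lambda\rho_ir_i^s/m^s}(|v_i|)-C\kappa^{1-1/s}b(\lambda). \tag{A7}$$
Keep $m$ fixed and let $\lambda\to\infty$. Step 3 and (A5) then give (A4) as $\kappa\to0$. □

**Proof of Lemma 3.** By (A2), it suffices to prove pointwise convergence. Positivity of $\sigma(0)$ then follows from (A6) for $P=U$, Lemma 2(ii) and the lower bound in Lemma 1.

Let $s\ge3$. For $m^s\lambda_0\le\lambda<(m+1)^s\lambda_0$, (A2) and Lemma 2(i) give $\sigma_\lambda\ge(m/(m+1))^{s-1}\sigma_{\lambda_0}$. Hence $\sigma_\lambda\to\sup_{\lambda_0}\sigma_{\lambda_0}$.

Now let $s=2$. We compare the upper and lower limits of $\sigma_\lambda$ with a solution of (1) at a point of maximal discrepancy, in the spirit of Barles and Souganidis [24].

*Step 1: the solution.* The equation
$$y(t)=1-\int_0^t\Big(2\int_0^rx\,y(x)^{-2}dx\Big)^{1/2}dr$$
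has a solution near zero, by contraction on $C([0,t_0];[1/2,1])$. It satisfies $y^2y'y''=t$ and $y'\le-t$. Both $y'(t)/t$ and $y''(t)$ tend to $-1$ at zero. The solution continues as long as it is positive, and it reaches zero at a finite time $T$.

The function $\varphi(t)=y(Tt)/(T\sqrt{4\pi})$ satisfies (1) and (2). Regard it as a radial function on the closed unit disc. It is continuous and concave. In the interior it is $C^2$, with negative definite Hessian, and
$$4\pi\varphi\sqrt{\det\nabla^2\varphi}=1. \tag{A8}$$
We show that $\sigma_\lambda\to\varphi$.

*Step 2: estimates on one square.* Let $X_\lambda=(\Pi_{\lambda U}-\lambda U)/b(\lambda)$. Let $\mathcal L$ be the set of 1-Lipschitz functions on $K$, and write $\bar g=\int_Kg$. We claim the following.

(a) There are random variables $\Delta_\lambda\ge0$ with $\mathbb E\Delta_\lambda\to0$ such that
$$\langle g-\bar g,X_\lambda\rangle\le\sigma_\lambda\Big(\int_K\nabla g\Big)+\Delta_\lambda\quad\text{for all }g\in\mathcal L .$$

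(b) Let $\varphi_0\le\liminf\sigma_\lambda$ be continuous and concave, and let $\kappa\in(0,1/8)$. There are $\Delta'_\lambda\ge0$ with $\limsup\mathbb E\Delta'_\lambda\le C\sqrt\kappa$ such that each $g\in\mathcal L$ agrees on $\partial K$ with some $(1+2\kappa)$-Lipschitz function $f$ satisfying
$$\langle f-\bar f,X_\lambda\rangle\ge\int_K\varphi_0(\nabla g)-\Delta'_\lambda .$$

Since $\langle1,X_\lambda\rangle\to0$ in $L^2$, we may normalize $g(0)=0$ and use Lemma A2 with $P=U$ and $p=1$. The supremum of $\langle\cdot,X_\lambda\rangle$ over any ball has variance tending to zero.

For (a), take a finite cover by small balls and apply (A3). Jensen's inequality gives $\mathcal S_\lambda(g)\le\sigma_\lambda(\int\nabla g)$. The boundary integral $\int\nabla g$ is continuous in $g$, so (A2) completes the argument.

For (b), concavity makes $g\mapsto\int\varphi_0(\nabla g)$ upper semicontinuous on $\mathcal L$. Take a finite cover by balls of uniform diameter at most $2\kappa^2$, on each of which this functional exceeds its value at the center by at most $\kappa$. Given $g$, let $f'$ maximize $\langle\cdot,X_\lambda\rangle$ over a ball containing $g$. By (A4), $\langle f',X_\lambda\rangle\ge\int\varphi_0(\nabla g)-\kappa$, up to an error that does not depend on $g$ and tends to zero in mean.

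Put $f=g+\chi(f'-g)$, where $\chi$ is the cutoff for $K$. The difference $f-f'$ is 3-Lipschitz and is supported in a fixed layer of area at most $8\kappa$. By Lemma 2(iii), its pairing with $X_\lambda$ is bounded by a variable of mean $C\sqrt\kappa$ that does not depend on $g$. This proves (b).

*Step 3: separation of scales.* Fix $\alpha\in(0,1/2)$. Put $m=\lfloor\lambda^{\alpha/2}\rfloor$, $\lambda'=\lambda/m^2$ and $L=\log(e+\lambda)$. Divide $K$ into $m^2$ squares $Q=x_Q+K/m$, and let $\mathsf A$ be the operator that averages over them. With $g_Q(y)=mg(x_Q+y/m)$,
$$\langle g,X_\lambda\rangle=\langle\mathsf Ag,X_\lambda\rangle+\frac{\vartheta_\lambda}{m^2}\sum_Q\langle g_Q-\overline{g_Q},X^Q\rangle. \tag{A9}$$
Here each $X^Q$ is a copy of $X_{\lambda'}$, and $\vartheta_\lambda=mb(\lambda')/b(\lambda)\to\vartheta:=\sqrt{1-\alpha}$.

Let $\Gamma=\{k\in2\pi\mathbb Z^2:0<|k|\le m\}$ and $\phi_k=e^{ik\cdot x}$. Let $\mathsf T$ be the projection onto the modes in $\Gamma$. For a fixed positive definite matrix $B$, define the real periodic function
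$$u=\sum_{k\in\Gamma}\frac{\langle\phi_{-k},X_\lambda\rangle}{k\cdot Bk}\,\phi_k .$$
For periodic $h\in H^1$, Parseval's identity gives $\langle\mathsf Th,X_\lambda\rangle=\int\nabla h\cdot B\nabla u$. By the Cauchy–Schwarz inequality,
$$\mathbb E\sup_{\|h\|_{H^1}\le1}\Big|\langle\mathsf Ah,X_\lambda\rangle-\int\nabla h\cdot B\nabla u\Big|^2\le\frac1L\sum_k\frac{\|(\mathsf A-\mathsf T)\phi_k\|_2^2}{1+|k|^2}\le\frac CL. \tag{A10}$$
The last step uses $\|\mathsf A\phi_k-\phi_k\|_2\le C|k|/m$ on $\Gamma$, and $\sum_k\|\mathsf A\phi_k\|_2^2=m^2$ for the modes with $|k|>m$.

The coefficients $\langle\phi_k,X_\lambda\rangle$ are orthogonal with variance $1/L$. Hence
$$\mathbb E\int\nabla u\cdot B\nabla u=\frac1L\sum_{k\in\Gamma}\frac1{k\cdot Bk}\to\frac{\alpha}{4\pi\sqrt{\det B}},\qquad\mathbb E\|\nabla u-\mathsf A\nabla u\|_2^2\le\frac CL. \tag{A11}$$
Each $\partial_ju(x)$ has the form $\langle F,X_\lambda\rangle$ with $\|F\|_2^2\le C\log m$ and $\|F\|_\infty\le Cm$. Its fourth moment is $3\|F\|_2^4/L^2+\|F\|_4^4/(\lambda L^2)$. Thus
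$$\limsup_{\lambda\to\infty}\mathbb E\int|\nabla u|^4\le C\alpha^2. \tag{A12}$$

Given $|v|<1$, we take $B=-\nabla^2\varphi(v)$. By (A8), the limit in (A11) is then $\alpha\varphi(v)$. For $|v+z|\le1$, put
$$R(z)=\varphi(v)+\nabla\varphi(v)\cdot z-\varphi(v+z).$$
Then $R(z)\ge c|z|^2$ and $R(z)=\frac12z\cdot Bz+o(|z|^2)$. Consequently, for every $\gamma>0$,
$$\max\Big\{R(y),\ \sup_z\,[z\cdot By-R(z)]\Big\}\le\tfrac12y\cdot By+\gamma|y|^2+C_\gamma|y|^4. \tag{A13}$$
The bound on the supremum holds for all $y\in\mathbb R^2$, and the bound on $R(y)$ holds wherever it is defined.

*Step 4: upper limit.* By (A2), $\limsup\sigma_\lambda$ is continuous and vanishes on the unit circle. Suppose that $\limsup\sigma_\lambda-\varphi$ has a positive maximum $\delta$. It is attained at some $v=te_1$ with $0\le t<1$. By equicontinuity, $\sigma_{\lambda'}\le\varphi+\delta+o(1)$ uniformly.

Let $h\in\mathcal H(K,v)$, $g=v\cdot x+h$ and $z=\mathsf A\nabla h$, so that $\int z=0$. Note that $h$ is periodic and that $\langle\mathsf A(v\cdot x),X_\lambda\rangle\to0$ in $L^2$. Apply (a) to each square in (A9), and use (A10) and (A11). This gives
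$$\langle g,X_\lambda\rangle\le\vartheta(\varphi(v)+\delta)+\int\big[z\cdot B\nabla u-\vartheta R(z)\big]+o(1),$$
where the error does not depend on $h$ and tends to zero in mean.

Bound the integrand by (A13) with $y=\nabla u/\vartheta$. Take the supremum over $h$, then expectations, and use (A11) and (A12). As $\alpha\downarrow0$, we obtain
$$\varphi(v)+\delta\le\sqrt{1-\alpha}\,(\varphi(v)+\delta)+\frac\alpha2\varphi(v)+o(\alpha).$$
This says $\alpha\delta/2\le o(\alpha)$, a contradiction.

*Step 5: lower limit.* Suppose that $\varphi-\liminf\sigma_\lambda$ has a positive maximum $\delta$, attained at $v$ with $|v|<1$. We use Lipschitz truncation, as in [20]. The function $u$ is $(1-|v|)$-Lipschitz on the set where the maximal function of $|\nabla u|$ is at most $c(1-|v|)$. Extend it from this set to the torus with the same Lipschitz constant, and subtract the mean. By the maximal inequality, the resulting function $\tilde u$ satisfies $|\{\nabla\tilde u\ne\nabla u\}|\le C\int|\nabla u|^4$. Hence
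$$\int|\nabla\tilde u-\nabla u|^2+\int|\nabla\tilde u|^4\le C\int|\nabla u|^4. \tag{A14}$$

Let $g=v\cdot x+\tilde u\in\mathcal L$, and apply (b) with $\varphi_0=\varphi-\delta$ to every $g_Q$. The pieces form a $(1+2\kappa)$-Lipschitz function $f$ that equals $g$ on the grid lines. In particular, $\int\nabla f=v$ and $|f-g|\le C/m$. Therefore
$$|\langle\mathsf A(f-g),X_\lambda\rangle|\le\frac Cm\sum_Q|X_\lambda(Q)|,$$
and the right side has mean at most $C/\sqrt L$.

Bound $\langle f,X_\lambda\rangle$ from above by applying (a) to $f/(1+2\kappa)$, and from below by (A9), (A10) and (b). Up to an error of mean $C\sqrt\kappa+o(1)$, we get
$$\sigma_\lambda(v)\ge\vartheta(\varphi(v)-\delta)+\int\big[\nabla\tilde u\cdot B\nabla u-R(\nabla\tilde u)\big].$$
By (A13), (A14) and completing the square, the integral is at least
$$\int\Big[\tfrac12\nabla u\cdot B\nabla u-C\gamma|\nabla u|^2-C_\gamma|\nabla u|^4\Big].$$
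Take expectations, let $\lambda\to\infty$, and then let $\kappa\to0$. As $\alpha\downarrow0$, this gives
$$\varphi(v)-\delta\ge\sqrt{1-\alpha}\,(\varphi(v)-\delta)+\frac\alpha2\varphi(v)-o(\alpha).$$
Again $\alpha\delta/2\le o(\alpha)$, a contradiction. Hence $\sigma_\lambda\to\varphi$. □

**Proof of Theorem 1.** By Lemma 3, $\mathcal S_\lambda\to\mathcal S$ uniformly on $\mathcal G$. The first assertion now follows from Lemmas A2 and 2(ii). Likewise, (A4) with $g=0$ and (A6) with $\mathcal F=\mathcal G$ give $\mathbb EZ_N/a_N\to\beta$. The Efron–Stein inequality gives $\operatorname{Var}Z_N=O(1/N)=o(a_N^2)$. □

**Proof of Theorem 2.** We follow the finite approximation scheme for moderate deviations [17]. In that scheme the remainder over a small ball is negligible. Here it concentrates at the value given by Theorem 1.

Put $\gamma_N=N\epsilon_N^2$, so that $\gamma_N\ge c\log N$ for large $N$. Passing to subsequences, assume that $a_N/\epsilon_N\to a\in[0,1/\beta)$. Since $1-a\mathcal S\ge1-a\beta>0$, it suffices to prove that
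$$\frac1{\gamma_N}\log\mathbb P(Z_N\ge\epsilon_N)\to-\inf_g\frac{(1-a\mathcal S(g))^2}{2V(g)}. \tag{A15}$$
Quotients with $V(g)=0$ are read as $+\infty$.

*Step 1: truncation.* Let $Y=|\xi|^p$ and $\tilde Y=Y\mathbf 1_{\{Y\le N\epsilon_N\}}$. Replace every sample point with $Y>N\epsilon_N$ by $\xi_0$. Denote the new points by $\tilde\xi^i$ and their empirical distribution by $\tilde P_N$.

By (4) and $\gamma_N\ge c\log N$, for every $A$ the probability of any replacement is eventually at most $e^{-A\gamma_N}$. Also,
$$\mathbb E[(1+Y);Y>N\epsilon_N]\le C/(N\epsilon_N)=o(\epsilon_N).$$
So the replacement changes the expectations below by $o(\epsilon_N)$. Finally, by (4), $q>2p$ and Hölder's inequality, the variables $(1+\tilde Y)^2e^{A\epsilon_N\tilde Y}$ are uniformly integrable for large $N$.

*Step 2: one function.* For fixed $g\in\mathcal G$ and $t\in\mathbb R$, Taylor's formula and Step 1 give
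$$\mathbb E\exp\big(t\epsilon_N(g(\tilde\xi)-\langle g,P\rangle)\big)=1+\tfrac12t^2\epsilon_N^2V(g)+o(\epsilon_N^2).$$
By the Gärtner–Ellis theorem [25], and after undoing the truncation,
$$\frac1{\gamma_N}\log\mathbb P\big(\langle g,P_N-P\rangle\ge y\epsilon_N\big)\to-\frac{y^2}{2V(g)}\qquad(y>0). \tag{A16}$$

*Step 3: one ball.* Let $R_{g,\eta}=\max_{f\in\mathcal G(g,\eta)}\langle f-g,P_N-P\rangle$, and define $\tilde R$ in the same way from $\tilde P_N$. Put $G_\eta=\sup_{f\in\mathcal G(g,\eta)}|f-g|$. By dominated convergence, $\langle G_\eta^2,P\rangle\to0$ as $\eta\to0$.

The Doob martingale differences $d_i$ of $N\tilde R$ satisfy $|d_i|\le H_i:=G_\eta(\tilde\xi^i)+\mathbb EG_\eta(\tilde\xi^i)$. Thus, for $t>0$,
$$\mathbb E\big[e^{\pm t\epsilon_Nd_i}\,\big|\,\tilde\xi^1,\dots,\tilde\xi^{i-1}\big]\le1+\tfrac12t^2\epsilon_N^2\,\mathbb E\big[H_i^2e^{t\epsilon_NH_i}\big].$$
The last expectation is at most $4\langle G_\eta^2,P\rangle+o(1)$. Chernoff's bound gives
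$$\limsup_{N\to\infty}\frac1{\gamma_N}\log\mathbb P\big(|\tilde R-\mathbb E\tilde R|\ge y\epsilon_N\big)\le-\frac{y^2}{8\langle G_\eta^2,P\rangle}.$$
Combine this with Theorem 1 and Step 1. For all $g\in\mathcal G$ and $y,A>0$, there is $\eta>0$ such that, for large $N$,
$$\mathbb P\big(|R_{g,\eta}/\epsilon_N-a\mathcal S(g)|>y\big)\le e^{-A\gamma_N}. \tag{A17}$$

*Step 4: conclusion.* Fix $A$ and $0<y<1-a\beta$. Finitely many of the balls in (A17) cover $\mathcal G$, and then
$$Z_N=\max_k\big\{\langle g_k,P_N-P\rangle+R_{g_k,\eta_k}\big\}.$$
By (A16), (A17) and a union bound, the upper limit in (A15) is at most
$$-\min\Big\{A,\ \inf_g\frac{(1-a\mathcal S(g)-y)^2}{2V(g)}\Big\}.$$
Let $A\to\infty$ and $y\to0$. Conversely, for each $g$ with $V(g)>0$ and large $N$,
$$\mathbb P(Z_N\ge\epsilon_N)\ge\mathbb P\big(\langle g,P_N-P\rangle\ge(1-a\mathcal S(g)+y)\epsilon_N\big)-e^{-A\gamma_N}.$$
Take $A$ large, use (A16), let $y\to0$, and optimize over $g$. □

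**Proof of Theorem 3.** Let $Y=|\xi|^p$ and $\epsilon_N=\tau a_N$. The function $\psi$ is increasing and concave with $\psi(0)=0$, and $N\epsilon_N^2\le C_\tau\psi(N\epsilon_N)$. Hence
$$\epsilon_N\min\{Y,N\epsilon_N\}\le N\epsilon_N^2\,\frac{\psi(Y)}{\psi(N\epsilon_N)}\le C_\tau\psi(Y).$$
So the moment condition implies (4), and Theorem 2 applies.

For the converse, $(|x|^p-|\xi_0|^p)/p$ belongs to $\mathcal G$. Thus $pNZ_N\ge\sum_iY_i-N\mathbb EY$, where $Y_i=|\xi^i|^p$. By Chebyshev's inequality, $\sum_{i\ge2}Y_i-N\mathbb EY\ge-p\tau b(N)$ with probability tending to one. By independence, for large $N$,
$$\mathbb P(Y\ge2p\tau b(N))\le2\,\mathbb P(Z_N\ge\tau a_N).$$
For $\tau\ge1$ we have $\psi(2p\tau b(N+1))\le C\tau Na_N^2$. The assumed limit and (3) now give
$$\limsup_{y\to\infty}\frac{\log\mathbb P(Y\ge y)}{\psi(y)}\le-\frac{c(\tau-\beta)^2}{\tau}$$
for all large $\tau$. Letting $\tau\to\infty$ proves the moment condition. □

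**Proof of Theorem 4.** We use the squares $Q_i$ and the measures $\mu_i,\nu_i,\mu$ from the proof of Lemma A2 with $g=0$. Put $m=\lceil N^{\alpha/2}\rceil$, where $0<\alpha<1$.

*Upper bound.* Let $\alpha<1-\theta^2$. By (A7), (A5) and Lemmas 2(ii) and 3,
$$\mathbb E\sup_{f\in\mathcal F_m}\langle f,P_N-P\rangle\ge\big(\sqrt{1-\alpha}\,\beta-o_\kappa(1)-o(1)\big)a_N .$$
For small $\kappa$ and large $N$, this exceeds $\theta\beta a_N$ by at least $ca_N$. The members of $\mathcal F_m\subseteq\mathcal G$ are bounded by $C_\kappa/m$. The bounded differences inequality therefore gives, for large $N$,
$$\mathbb P(Z_N\le\theta\beta a_N)\le\exp(-c_\kappa m^2Na_N^2)\le\exp(-N^\alpha).$$

*Lower bound.* Let $\alpha>1-\theta^2$. Divide each $Q_i$ into $m^2$ equal squares $Q_{ij}$, numbered so that consecutive squares are adjacent. Let $\mu_{ij}$ be the restriction of $\mu_i$ to $Q_{ij}$ if its mass is at least $\nu_i(Q_{ij})/2$, and zero otherwise. The mass discarded in $Q_i$ is at most $\|\nu_i-\mu_i\|$.

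Put $\mu_*=P-\sum_{i,j}\mu_{ij}$. Its absolutely continuous part has mass at most $C\kappa$. Also $\|\mu_*\|\ge\|P-\mu\|>0$, since $\rho$ has positive mass on $Q_i\setminus Q_i'$.

Let $J$ range over the labels $ij$ and $*$, and put $p_J=\|\mu_J\|$. Generate each sample point by choosing a label $J$ with probability $p_J$ and then drawing from $\bar\mu_J=\mu_J/p_J$. Define integers $n_J$ by
$$\sum_{l\le j}n_{il}=\Big\lfloor N\sum_{l\le j}p_{il}\Big\rfloor,\qquad n_*=N-\sum_{i,j}n_{ij}.$$
Then $|n_J-Np_J|\le C_\kappa$, and $n_J=0$ if $p_J=0$. The positive numbers $Np_J$ tend to infinity uniformly.

Let $\mathcal E$ be the event that the label counts equal $n_J$, and let $k\le C_\kappa m^2$ be the number of labels. By the method of types [25] (Section 2.1.1), and since relative entropy is at most the $\chi^2$ divergence,
$$\mathbb P(\mathcal E)\ge(N+1)^{-k}\exp\Big(-\sum_{p_J>0}\frac{(n_J-Np_J)^2}{Np_J}\Big)\ge\exp(-C_\kappa N^\alpha\log N). \tag{A18}$$

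Given $\mathcal E$, the points with label $J$ are independent with law $\bar\mu_J$. Denote their empirical distribution by $\hat\mu_J$. Then
$$N(P_N-P)=\sum_J(n_J-Np_J)\bar\mu_J+n_*(\hat\mu_*-\bar\mu_*)+\sum_{i,j}n_{ij}(\hat\mu_{ij}-\bar\mu_{ij}).$$
We bound the supremum of each term over $f\in\mathcal G$.

For the first term, extend $f$ to a Lipschitz function on each $Q_i$. When $p_{ij}=0$, take $\bar\mu_{ij}$ to be the point mass at the center of $Q_{ij}$. Consecutive values $\langle f,\bar\mu_{ij}\rangle$ differ by at most $C_\kappa/m$, and the partial sums of $n_{ij}-Np_{ij}$ are bounded by one. Summation by parts gives the bound $C_\kappa m=o(b(N))$.

For the second term, $n_*\le2Np_*$ for large $N$. By Lemma 2(i), (ii) and (iv), its conditional mean is at most $(o_\kappa(1)+o(1))b(N)$.

For the third term, $n_{ij}\bar\mu_{ij}\le(1+o(1))N\rho_i\mathbf 1_{Q_{ij}}dx$ uniformly in $i,j$. Apply Lemma 2(i) and (ii), and (A6) for the uniform law on $Q_{ij}$. The conditional mean of the supremum for one summand is at most
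$$(w_i+\kappa)\,\frac{r_i}m\,(\sigma(0)+o(1))\,b\Big(\frac{N\rho_ir_i^2}{m^2}\Big).$$

Adding these bounds and using (A5), we obtain
$$\mathbb E[Z_N\mid\mathcal E]\le\big(\sqrt{1-\alpha}\,\beta+o_\kappa(1)+o(1)\big)a_N .$$
Since $\sqrt{1-\alpha}<\theta$, Markov's inequality gives $\mathbb P(Z_N\le\theta\beta a_N\mid\mathcal E)\ge c>0$ for small $\kappa$ and large $N$. Combine this with (A18). Letting $\alpha\to1-\theta^2$ in both bounds proves the theorem. □
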